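\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\theoremstyle{definition}
\newtheorem{defin}{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Cl}{\mathsf{C}}
\newcommand{\Pol}{\mathsf{Pol}}
\newcommand{\An}{\mathsf{An}}
\newcommand{\Sm}{\mathsf{Sm}}

\title{On the normal form of the weak maximum principle on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study when the cost multiplier in the weak maximum principle of
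Ferreira and Torres, for the Lagrange problem on a compact time scale,
can be taken equal to one at all weak local minimizers. (i) On every
time scale, if the data are $C^1$ and the regular processes are dense,
this is possible unless the prescribed final state lies in a meagre set.
(ii) For time-dependent dynamics that are polynomial, analytic or smooth
in the state and the control, we determine exactly the time scales on
which the exceptional final states always have packing codimension at
least one in the reachable set. No controllability is assumed. The
length that remains after deleting the $N$ largest gaps must,
respectively, decay faster than every $e^{-KN}$, decay faster than every
$N^{-KN}$, or vanish for large $N$. (iii) The same conditions along a
subsequence characterize the time scales on which the endpoints of
abnormal extremals always form a null set.

\bigskip

\noindent \textbf{Keywords:} time scales, Lagrange problem, weak maximum
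principle, normal and abnormal extremals, Sard property, isoperimetric
problems.

\bigskip

\noindent \textbf{2020 Mathematics Subject Classification:} 49K15,
34N05, 58K05.
\end{abstract}


\section{Introduction}

The calculus on time scales treats differential and difference equations
within one theory \cite{BP}. Ferreira and Torres \cite{FT} introduced in
this setting the Lagrange problem
\begin{equation}
\label{eq:P}
\begin{gathered}
J[y(\cdot),u(\cdot)]=\int_a^b L(t,y(t),u(t))\Delta t\longrightarrow\min,\\
y^\Delta(t)=\varphi(t,y(t),u(t)),\qquad (y(a)=y_a),\quad y(b)=y_b,
\end{gathered}
\end{equation}
where the condition in parentheses is optional. Their main result is a
weak maximum principle: every weak local minimizer has nontrivial
multipliers $(\psi_0,\psi(\cdot))$, with $\psi_0\ge0$, for the
Hamiltonian $\psi_0L+\psi^\sigma\cdot\varphi$.

Later work has enlarged the class of problems. Hilscher and Zeidan
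\cite{HZ} treated general endpoints and the accessory problem. Bourdin
and Tr\'elat \cite{BT} proved a Pontryagin maximum principle with control
constraints on arbitrary time scales (see also \cite{BKLS}), and Bettiol
and Bourdin \cite{BB} covered state constraints and sampled-data
controls. All these principles leave open the possibility $\psi_0=0$, in
which the conditions do not involve the cost. To exclude it when $y(b)$
is prescribed, one usually assumes that the system linearized along the
minimizer is controllable. This is a hypothesis on the very object one is
looking for.

For how many final states $y_b$ is the case $\psi_0=0$ really needed? Let
$\cE$ be the set of those $y_b$ for which some weak local minimizer has
no multipliers with $\psi_0=1$, and let $\cR$ be the reachable set. Our
main result (Theorem~\ref{thm:main}) strengthens the principle of
\cite{FT} by bounding $\cE$. On every time scale, $\cE$ is meagre
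provided that the processes without abnormal multipliers are dense. A
much finer bound is
\begin{equation}
\label{eq:codim}
\dim_P\cE\le\dim_P\cR-1,
\end{equation}
where $\dim_P$ is the packing dimension. We prove that its validity is a
property of the time scale. Let $r_N$ be $b-a$ minus the sum of the $N$
largest values of the graininess. Then \eqref{eq:codim} holds for all
problems in one of the following classes if and only if the condition
next to it is satisfied:
\begin{center}
\begin{tabular}{ll}
$\varphi$ polynomial in $(y,u)$: & $\log(1/r_N)/N\to\infty$;\\
$\varphi$ analytic in $(y,u)$: & $\log(1/r_N)/(N\log N)\to\infty$;\\
$\varphi$ smooth in $(y,u)$: & $r_N=0$ for some $N$.
\end{tabular}
\end{center}
The regularity is understood to be uniform in $t$, and $L$ need only be
$C^1$. With upper limits in place of limits, the same table describes the
time scales on which, for every system of the class, almost no $y_b$ is
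reached by an abnormal extremal (Theorem~\ref{thm:abn}).

We know of no earlier result of this kind on general time scales, but the
two classical cases have been much studied. On a finite time scale
\eqref{eq:P} is a mathematical program, and generic normality comes from
Sard's theorem (see \cite{SR}, and \cite{Y83} for dimension bounds). In
continuous time, Rifford and Tr\'elat \cite{RT}, Agrachev \cite{Ag}, and
Barilari and Boarotto \cite{BaBo} obtained dense, and then open dense,
sets of good endpoints for \emph{global} minimizers of sub-Riemannian and
control-affine problems. Our category statement gives only a residual
set, but it covers all weak local minimizers of nonlinear problems and
uses neither coercivity nor compactness.

Sard's theorem fails in infinite dimension, as Kupka \cite{Ku} showed,
and it fails even for smooth sub-Riemannian endpoint maps
\cite{LRT26,WZ}. Yomdin \cite{Y88} proved that it survives for functions
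that are well approximated by polynomials in finitely many variables.
Lerario, Rizzi and Tiberio \cite{LRT} extended this to vector-valued maps
and found an exponential threshold in terms of Kolmogorov widths. These
are the works closest to ours. We take from them the strategy of
polynomial approximation, and from Kupka the device of encoding digits by
critical points. The criterion \cite[Theorem~D]{LRT} requires
approximants of bounded degree, whereas $N$ steps of a system of degree
$d$ give an endpoint map whose degree can be $d^N$. We therefore work
with a discrete action, whose degree is $d+1$ for every $N$. For the
converse of \eqref{eq:codim} critical points are not enough, and we
construct global minimizers.

Section~\ref{sec:prel} fixes the notation and recalls the principle of
\cite{FT}. The two theorems are stated in Section~\ref{sec:main}. We
prove the category statement in \S\ref{sub:cat}, the dimension bounds in
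\S\ref{sub:thin}, and their converses in \S\ref{sub:sharp}. In
\S\ref{sub:iso} we deduce a multiplier rule for higher-order
isoperimetric problems. Section~\ref{sec:ex} treats the time scale of the
$q$-calculus.


\section{Time scales and previous results}
\label{sec:prel}

We use the standard notation of \cite{BP}. Throughout, $\T\subset\R$ is
compact, $a=\min\T<b=\max\T$, $\sigma$ is the forward jump,
$\mu(t)=\sigma(t)-t$, and $\T^\kappa$ is $\T$ without $b$ if $b$ is
left-scattered, and $\T$ otherwise. The rd-continuous functions form a
Banach space $C_{rd}$ under the supremum norm. It contains the indicator
function of every right-scattered point.

We list the right-scattered points as $\tau_1,\tau_2,\dots$ so that
$\mu_j=\mu(\tau_j)$ is nonincreasing, and put $\mu_j=0$ once they are
exhausted. Lebesgue measure is denoted by $|\cdot|$. One has
$\int_a^bF\Delta t=\int_\T F\,dt+\sum_j\mu_jF(\tau_j)$ (see
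\cite[\S2.1]{BT}), and we set
\[
r_N=b-a-\sum_{j\le N}\mu_j=|\T|+\sum_{j>N}\mu_j .
\]
Comparison with ordinary integrals gives, for integers $k\ge0$,
\begin{equation}
\label{eq:volt}
\int_a^t(s-a)^k\Delta s\le\frac{(t-a)^{k+1}}{k+1},\qquad
\int_t^b(b-\sigma(s))^k\Delta s\le\frac{(b-t)^{k+1}}{k+1}.
\end{equation}

In \eqref{eq:P} the state lies in $\R^n$ and the control in $\R^m$. Let
$Q_R=[-R,R]^{n+m}$. We always assume the following precise form of the
$C^1$ hypothesis of \cite{FT}.
\begin{itemize}
\item[(H)] For every $R>0$, the map $t\mapsto(L,\varphi)(t,\cdot,\cdot)$
is rd-continuous from $\T$ to $C^1(Q_R)$.
\end{itemize}
Such a map has relatively compact range. Hence the data and their first
derivatives are bounded and equicontinuous on $Q_R$, uniformly in $t$.

A \emph{process} is a pair $(y,u)\in C^1_{rd}\times C_{rd}$ that satisfies
the dynamic equation and, if it is present, the initial condition. It is a
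\emph{weak local minimizer} of \eqref{eq:P} if $y(b)=y_b$ and it minimizes
$J$ among the processes that end at $y_b$ and lie in some neighborhood of
it in $C^1_{rd}\times C_{rd}$. Put
$H=\psi_0L+\psi^\sigma\cdot\varphi$.

\begin{thm}[\cite{FT}]
\label{thm:FT}
For every weak local minimizer of \eqref{eq:P} there are a constant
$\psi_0\ge0$ and a function $\psi\in C^1_{rd}$, not both zero, such that
along the minimizer
\begin{equation}
\label{eq:MP}
\psi^\Delta=-H_y\ \text{ and }\ H_u=0\ \text{ on }\T^\kappa,\qquad
\psi(a)=0\ \text{ if $y(a)$ is free}.
\end{equation}
\end{thm}

A proof is included in Proposition~\ref{prop:rank} below. When $y(b)$ is
free one can always take $\psi_0=1$, so we leave that case aside.

We also need some facts on the Hausdorff dimension $\dim_H$ and the
packing dimension $\dim_P$ \cite{Fa}. Both are stable under countable
unions, and $\dim_H\le\dim_P$. They are bounded above by the lower and the
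upper box dimension, respectively. If every nonempty relatively open
subset of a nonempty compact set $Z$ has upper box dimension at least $s$,
then $\dim_PZ\ge s$, by Baire's theorem. The empty set is given dimension
$-\infty$.


\section{Main results}
\label{sec:main}

\begin{defin}
The \emph{order of abnormality} of a process is the dimension of the space
of solutions $\psi$ of \eqref{eq:MP} with $\psi_0=0$. The process is
\emph{regular} if this order is zero. We denote by $\cA_k$ the set of
endpoints $y(b)$ of the processes of order at least $k$. Thus $\cR=\cA_0$
is the reachable set and $\cA_1$ is the set of endpoints of abnormal
extremals. The \emph{exceptional set} $\cE$ consists of those $y_b$ for
which some weak local minimizer of \eqref{eq:P} admits no solution of
\eqref{eq:MP} with $\psi_0=1$.
\end{defin}

\begin{defin}
A function $\varphi$ satisfying (H) belongs to the class
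\begin{itemize}
\item $\Pol$ if the maps $\varphi(t,\cdot,\cdot)$ are polynomials of
bounded degree;
\item $\An$ if, for each $R$, they extend holomorphically, with a common
bound, to a common complex neighborhood of $Q_R$;
\item $\Sm$ if they are $C^\infty$ and each derivative in $(y,u)$ is
bounded on each set $\T\times Q_R$.
\end{itemize}
\end{defin}

Clearly $\Pol\subset\An\subset\Sm$. For $j\in\N=\{1,2,\dots\}$ put
\[
g(j)=1\ \text{ for }\Pol,\qquad
g(j)=1+\lfloor\log_2j\rfloor\ \text{ for }\An,\qquad h(j)=j\,g(j).
\]
In both cases $h(j+1)\ge h(j)+1$, $h(2j)\le4h(j)$ and $2^{g(j)}\le2j$.

\begin{defin}
Let $\Cl$ be $\Pol$ or $\An$, and let $\log(1/0)=\infty$. The time scale is
\emph{$\Cl$-thin} if $\log(1/r_N)/h(N)\to\infty$, and \emph{weakly
$\Cl$-thin} if this holds along a subsequence. For $\Cl=\Sm$ both terms
mean that $\T$ is finite.
\end{defin}

\begin{thm}[The weak maximum principle in normal form]
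\label{thm:main}
Assume \textup{(H)}. Every weak local minimizer of \eqref{eq:P} satisfies
\eqref{eq:MP} with nontrivial multipliers, and one can take $\psi_0=1$
unless $y_b\in\cE$. For $\Cl\in\{\Pol,\An,\Sm\}$, the set $\cE$ has the
following properties.
\begin{enumerate}
\item[(i)] On any time scale, if the regular processes are dense among all
processes, then $\cE$ is meagre in $\R^n$.
\item[(ii)] If $\T$ is $\Cl$-thin and $\varphi\in\Cl$, then
$\dim_P\cE\le\dim_P\cR-1$.
\item[(iii)] If $\T$ is not $\Cl$-thin, then there are $L,\varphi\in\Cl$,
with $n=2$, $m=1$ and $y(a)=0$, and a compact set $Z\subset\R^2$ with
$\dim_PZ>1$, such that for each $y_b\in Z$ problem \eqref{eq:P} has global
minimizers and none of them admits $\psi_0=1$. In particular, the
inequality in \textup{(ii)} fails.
\end{enumerate}
\end{thm}

The second theorem says when abnormal extremals are absent altogether.

\begin{thm}
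\label{thm:abn}
Assume \textup{(H)}, and let $\Cl\in\{\Pol,\An,\Sm\}$.
\begin{enumerate}
\item[(i)] If $\T$ is weakly $\Cl$-thin and $\varphi\in\Cl$, then
$\dim_H\cA_k\le n-k$ for $0\le k\le n$, and $\dim_H\cE\le\dim_H\cR-1$. In
particular, for almost every $y_b$ problem \eqref{eq:P} has no abnormal
extremal, whatever $L$ is.
\item[(ii)] If $\T$ is not weakly $\Cl$-thin, then there is
$\varphi\in\Cl$, with suitable $m<n$ and $y(a)=0$, for which $\cA_1$ has
interior points.
\end{enumerate}
\end{thm}

\begin{rem}
Thinness depends only on the lengths of the gaps, so a thin time scale may
be a Cantor set. The time scale $\{0\}\cup\{2^{-j^2}:j\in\N\}$ is
$\An$-thin. For $\{0\}\cup\{1/j!:j\in\N\}$ we have $r_N=1/(N+1)!$, so it is
$\Pol$-thin but not weakly $\An$-thin. A time scale of positive measure is
not weakly thin for any of the classes.
\end{rem}

\begin{rem}
Codimension one cannot be improved on any time scale. For $y^\Delta=u^2$,
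$y(a)=0$ and $L=u$, we have $\cR=[0,\infty)$ and $\cE=\{0\}$.
\end{rem}

\begin{rem}
Since regressivity is not assumed, a free initial state does not make
$\cE$ empty. Take $\T=\{0,1,2\}$, with $\varphi=u^2-y$ and $L=u$ at $t=0$,
and $\varphi=L=0$ afterwards. Then $y(2)=u(0)^2$ and $J=u(0)$, so
$0\in\cE$.
\end{rem}


\subsection{The normal form on an arbitrary time scale}
\label{sub:cat}

A process is determined by $w=u$ if $y(a)$ is fixed, and by $w=(u,y(a))$ if
it is free. Let $X$ be the Banach space of all such $w$, and let
$\cO\subset X$ be the set of those that generate a process. On $\cO$ we
write $J(w)$ for the cost and $E(w)=y(b)$.

The space $X$ is separable. Indeed, an rd-continuous function jumps only
at points $\tau_j$, and only finitely many of its jumps exceed a given
$\varepsilon$. After we subtract the corresponding multiples of the
indicators of $[\tau_j,b]$, it lies within $2\varepsilon$ of a continuous
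function.

\begin{lem}
\label{lem:end}
The set $\cO$ is open and the process depends continuously on $w$. The
maps $J$ and $E$ are $C^1$, with derivatives that are uniformly continuous
near each point. If $\varphi\in\An$, then $E$ is real-analytic. Given
$w\in\cO$, $\psi_0\in\R$ and $\lambda\in\R^n$, the equation
$\psi^\Delta=-H_y$ has exactly one solution with $\psi(b)=\lambda$, and
this solution satisfies \eqref{eq:MP} if and only if
\begin{equation}
\label{eq:lag}
\psi_0J'(w)+\lambda\cdot E'(w)=0 .
\end{equation}
\end{lem}

\begin{proof}
Let $y_0$ be the initial state belonging to $w$. The processes are the
zeros of the map
\[
(y,w)\mapsto y-y_0-\int_a^{\,\cdot}\varphi(s,y(s),u(s))\Delta s
\]
from $C(\T;\R^n)\times X$ to $C(\T;\R^n)$. By (H) this map is $C^1$, and
its derivative is uniformly continuous on bounded sets. By the Cauchy
estimates it is analytic if $\varphi\in\An$. Its derivative in $y$ is
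$\mathrm{Id}-K$, where $\|K^k\|\le C^k/k!$ by \eqref{eq:volt}. So this
derivative has a locally bounded inverse, and the same iteration shows
that $w$ determines $y$. The implicit function theorem gives the
assertions on $\cO$, $J$ and $E$. Continuity of $y^\Delta$ with respect to
$w$ follows from the dynamic equation.

The second inequality in \eqref{eq:volt} shows that
$\psi(t)=\lambda+\int_t^b(\psi_0L_y+\psi^\sigma\varphi_y)\Delta s$ has a
unique continuous solution. Let $\omega$ be a variation of $u$, and let
$\eta$ be a corresponding variation of $y$, so that
$\eta^\Delta=\varphi_y\eta+\varphi_u\omega$. Integrating
$(\psi\cdot\eta)^\Delta=\psi^\Delta\cdot\eta+\psi^\sigma\cdot\eta^\Delta$,
we find that the left side of \eqref{eq:lag}, applied to this variation,
equals
\[
\psi(a)\cdot\eta(a)+\int_a^bH_u\cdot\omega\,\Delta t .
\]
Here $\eta(a)=0$ if $y(a)$ is fixed, and $\eta(a)$ is arbitrary otherwise.
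So \eqref{eq:MP} implies \eqref{eq:lag}. For the converse take
$\omega=H_u$ and, if $y(a)$ is free, $\eta(a)=\psi(a)$.
\end{proof}

In particular, the order of abnormality is $n-\operatorname{rank}E'(w)$,
and a weak local minimizer is a local minimizer of $J$ on $E^{-1}(y_b)$.
We may assume that $\cO\ne\emptyset$, and we let $\nu$ be the largest rank
of $E'$ on $\cO$. The next statement is the classical constant rank
argument (cf.\ \cite{Ja}).

\begin{prop}
\label{prop:rank}
Theorem~\ref{thm:FT} holds. Moreover, $\cE\subset\cA_{n-\nu+1}$,
$\cR=\cA_{n-\nu}$ and $\dim_H\cR\ge\nu$.
\end{prop}

\begin{proof}
Let $E'(w)$ have rank $\nu$, and let $\hat E$ consist of $\nu$ components
of $E$ with independent derivatives at $w$. Then $\hat E$ is a submersion
near $w$. Hence a projection of $\cR$ has interior points in $\R^\nu$, and
$\dim_H\cR\ge\nu$. Near $w$, the level set of $\hat E$ through $w$ is a
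connected $C^1$ manifold with tangent spaces $\ker\hat E'$. Since $\nu$ is
maximal, $\ker\hat E'=\ker E'$ there, so $E$ is constant on this manifold.
If $w$ is a weak local minimizer, it follows that $J'(w)$ vanishes on
$\ker E'(w)$. This gives \eqref{eq:lag} with $\psi_0=1$.

At a minimizer of rank less than $\nu$, the order of abnormality is at
least $n-\nu+1\ge1$, and \eqref{eq:lag} holds with $\psi_0=0$ and some
$\lambda\ne0$. The equality $\cR=\cA_{n-\nu}$ follows from the definition
of $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(i)]
Choose a countable base of $\cO$ made of open balls $B$ on which $J$ is
bounded and $J'$, $E'$ are uniformly continuous. For such a ball and
$j\in\N$, let $\cE(B,j)$ be the set of points $c=E(w)$, $w\in B$, such that
\begin{itemize}
\item $w$ minimizes $J$ on $B\cap E^{-1}(c)$, and
$\operatorname{dist}(w,X\setminus B)>1/j$;
\item there is $\omega\in X$ with $\|\omega\|\le j$, $E'(w)\omega=0$ and
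$J'(w)\omega=-1$.
\end{itemize}
If \eqref{eq:lag} has no solution with $\psi_0=1$, then $J'(w)$ does not
vanish on $\ker E'(w)$. So these countably many sets cover $\cE$, and it
suffices to show that each of them is nowhere dense.

Suppose that $\cE(B,j)$ is dense in the open ball $U$ of radius $r$ about
a point $c_0\in\cE(B,j)$. Let $\Theta>0$ bound the oscillation of $J$ on
$B$, put $\delta=r/(2\Theta+2)$, and define
\[
V(c)=\inf\{J(w):w\in B,\ E(w)=c\}.
\]
By uniform continuity there is $s\in(0,j^{-2})$, independent of
$c\in\cE(B,j)$, such that $w+s\omega$ belongs to the open set
\[
W_c=\{w'\in B:\ |E(w')-c|<\delta s,\ \ J(w')<V(c)-s/2\}.
\]
Thus $W_c$ contains a regular point, and $E(W_c)$ has interior points. If
the ball of radius $\delta s$ about $c$ lies in $U$, then $E(W_c)$ meets
$\cE(B,j)$. We obtain $c'\in\cE(B,j)$ with $|c'-c|<\delta s$ and
$V(c')<V(c)-s/2$.

Starting at $c_0$, we can take $\lceil2\Theta/s\rceil$ such steps, because
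$\lceil2\Theta/s\rceil\,\delta s<r$. They lower $V$ by more than $\Theta$,
which is impossible.
\end{proof}

It is assumed in \cite{FT} that every control generates a trajectory. In
that situation the density hypothesis is easy to check for analytic
dynamics.

\begin{cor}
\label{cor:an}
Let $\T$ be arbitrary and $\varphi\in\An$. If $\cO$ is connected (for
instance, if $\cO=X$) and at least one process is regular, then $\cE$ is
meagre.
\end{cor}

\begin{proof}
For suitable $\omega_1,\dots,\omega_n\in X$, the analytic function
$w\mapsto\det(E'(w)\omega_1,\dots,E'(w)\omega_n)$ is not identically zero
on $\cO$. Hence it is nonzero on a dense set.
\end{proof}


\subsection{The normal form on thin time scales}
\label{sub:thin}

We need a form of Yomdin's estimate for near-critical values \cite{Y83}
that is explicit in both the degree and the number of variables (compare
\cite[Theorem~G]{LRT}). The proof adapts the talweg method of D'Acunto and
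Kurdyka \cite{DK}.

\begin{lem}
\label{lem:crit}
Let $P$ be a polynomial of degree at most $D$ on $\R^M$, with $D\ge2$, and
let $A,\gamma>0$. The set of $s\in\R$ for which some $x$ satisfies
\[
|x|\le A,\qquad|\nabla P(x)|\le\gamma,\qquad|P(x)-s|\le A\gamma
\]
has measure at most $18(M+1)(2D)^{M+1}A\gamma$.
\end{lem}

\begin{proof}
By scaling we may take $A=\gamma=1$. For $\xi=(x,x_0)\in\R^{M+1}$ put
$\tilde P(\xi)=P(x)+x_0$ and $G(\xi)=|\xi|^2+|\nabla\tilde P(\xi)|^2$. The
gradient of $\tilde P$ never vanishes. By Sard's theorem, the polynomial
map
\[
F(\xi,\tau)=\nabla G(\xi)-\tau\nabla\tilde P(\xi)
\]
from $\R^{M+2}$ to $\R^{M+1}$ has a regular value $\zeta$ with
$|\zeta|\le1$. Therefore
\[
\Gamma=\{(\xi,\tau):F(\xi,\tau)=\zeta,\ |\xi|<3,\ |\nabla\tilde P(\xi)|<3\}
\]
is a one-dimensional manifold.

Let $s$ be as in the statement. The level set $\{\tilde P=s\}$ contains a
point with $|\xi|^2\le2$ and $|\nabla\tilde P|^2\le2$. Hence the coercive
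function $G(\xi)-\zeta\cdot\xi$ attains on this level set a minimum smaller
than $6$. At a minimum point $|\xi|<3$ and $|\nabla\tilde P|<3$, and the
Lagrange rule gives $\tau$ with $F(\xi,\tau)=\zeta$. So $s$ is a value of
$\tilde P$ on $\Gamma$. By the area formula, the measure to be estimated is
at most
\[
\int_\Gamma|d\tilde P|\le3\sum_{i=1}^{M+1}\int_\Gamma|d\xi_i|
=3\sum_{i=1}^{M+1}\int_{-3}^3\#\bigl(\Gamma\cap\{\xi_i=c\}\bigr)\,dc .
\]
For almost every $c$ the points counted are nondegenerate solutions of the
system $F=\zeta$, $\xi_i=c$. The components of $F$ have degree at most
$2D$, so by B\'ezout's inequality there are at most $(2D)^{M+1}$ such
points.
\end{proof}

Assume now that $\varphi\in\Sm$ and $|\T|=0$, and fix $R\ge1$. For
$0<\varepsilon<1$, let $N(\varepsilon)$ be the least $N\ge0$ with
$r_N\le\varepsilon$. Let $d(\varepsilon)$ be the least $d\ge1$ such that
every $\varphi(t,\cdot,\cdot)$ lies within $\varepsilon$, in $C^1(Q_R)$, of
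a polynomial map of degree at most $d$. Define
\[
\Lambda(\varepsilon)=(N(\varepsilon)+2)^2\,
(2d(\varepsilon)+2)^{(2n+m)(N(\varepsilon)+2)} .
\]

\begin{lem}
\label{lem:rate}
Let $\varphi\in\Cl$. If $\T$ is $\Cl$-thin, then
$\log\Lambda(\varepsilon)/\log(1/\varepsilon)\to0$ as $\varepsilon\to0$.
If $\T$ is weakly $\Cl$-thin, this holds along a sequence
$\varepsilon\to0$.
\end{lem}

\begin{proof}
Put $\ell=\log(1/\varepsilon)$. Expand $\varphi(t,\cdot,\cdot)$ on $Q_R$ in
products of Chebyshev polynomials $T_k$. The coefficients are Fourier
coefficients of $\varphi(t,R\cos\theta_1,\dots,R\cos\theta_{n+m})$.
Uniformly in $t$, they decay exponentially in the class $\An$ and faster
than any power in the class $\Sm$. Since $|T_k|\le1$ and $|T_k'|\le k^2$ on
$[-1,1]$, truncation gives $d(\varepsilon)=O(\ell)$ and
$\log d(\varepsilon)=o(\ell)$, respectively. In the class $\Pol$,
$d(\varepsilon)$ is bounded.

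If $\T$ is finite, then $N(\varepsilon)$ is bounded and we are done. In the
remaining cases $\Cl$ is $\Pol$ or $\An$, all $r_N$ are positive,
$N(\varepsilon)\to\infty$, and for small $\varepsilon$
\[
\log\Lambda(\varepsilon)\le C\bigl(h(N(\varepsilon))+\sqrt\ell\,\log\ell\bigr).
\]
For $\Pol$ this is clear. For $\An$ we have
$\log\Lambda(\varepsilon)\le CN(\varepsilon)\log\ell$, and we distinguish
the cases $N(\varepsilon)\le\sqrt\ell$ and $N(\varepsilon)>\sqrt\ell$.

If $\T$ is thin, the inequality $\ell>\log(1/r_{N(\varepsilon)-1})$ gives
$h(N(\varepsilon))\le4h(N(\varepsilon)-1)=o(\ell)$. If $\T$ is weakly thin,
take $\varepsilon=r_N$ along the subsequence in the definition.
\end{proof}

For an index $i$ and a set $I\subset\{1,\dots,n\}\setminus\{i\}$, let
$\cA(R,i,I)$ be the set of endpoints of the processes that have a solution
$\psi$ of \eqref{eq:MP}, with $\psi_0=0$, such that all components of $y$,
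$u$, $\psi$ are bounded by $R$ and
\[
\psi_i(b)=1,\qquad\psi_l(b)=0\ \text{ for }l\notin I\cup\{i\}.
\]

\begin{prop}
\label{prop:slice}
There is a constant $C$, independent of $\varepsilon$, with the following
property. For any real numbers $z_l$, $l\in I$, the set of $z_i\in\R$ such
that some $c\in\cA(R,i,I)$ satisfies $|c_l-z_l|<\varepsilon$ for all
$l\in I\cup\{i\}$ has measure at most $C\Lambda(\varepsilon)\varepsilon$.
\end{prop}

\begin{proof}
Write $N=N(\varepsilon)$ and $d=d(\varepsilon)$. Arrange
$\tau_1,\dots,\tau_N$ as $t_1<\dots<t_N$, and put $t_{N+1}=b$. The numbers
$\ell_0=t_1-a$ and $\ell_j=t_{j+1}-\sigma(t_j)$, $1\le j\le N$, are
nonnegative, and their sum is $r_N\le\varepsilon$. Let $\varphi_j$ be a
polynomial map of degree at most $d$ within $\varepsilon$ of
$\varphi(t_j,\cdot,\cdot)$ in $C^1(Q_R)$. We introduce the discrete action
\begin{align*}
S={}&p_0\cdot(y_a-x_1)
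+\sum_{j=1}^Np_j\cdot\bigl(x_j+\mu(t_j)\varphi_j(x_j,v_j)-x_{j+1}\bigr)\\
&+(x_{N+1})_i+\sum_{l\in I}\lambda_l\bigl((x_{N+1})_l-z_l\bigr)
\end{align*}
in the variables $x_j,p_j\in\R^n$, $v_j\in\R^m$ and $\lambda_l\in\R$. If
$y(a)$ is free, $p_0$ is not a variable and is set equal to $0$. The
polynomial $S$ has degree at most $d+1$, and the number $M$ of its
variables satisfies $M+1\le(2n+m)(N+2)$. It depends neither on $z_i$ nor on
any process.

Let $z_i$ and $c=y(b)$ be as in the statement, with corresponding $u$ and
$\psi$. We evaluate $S$ at the point
\[
x_j=y(t_j),\quad v_j=u(t_j),\quad p_0=\psi(a),\quad
p_j=\psi(\sigma(t_j))\ (j\ge1),\quad\lambda_l=\psi_l(b),
\]
whose norm is at most $R\sqrt M$. The functions $y$ and $\psi$ are
Lipschitz, with a constant that depends only on $R$ and $\varphi$. At each
$t_j$ we have
\[
y^\sigma=y+\mu\varphi,\qquad\psi=\psi^\sigma+\mu\,\psi^\sigma\varphi_y,
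\qquad\psi^\sigma\varphi_u=0 .
\]
Hence, with constants independent of $\varepsilon$ and of the process, for
$1\le j\le N$
\begin{align*}
S_{p_j}&=y(\sigma(t_j))-y(t_{j+1})+O(\mu(t_j)\varepsilon)
=O(\ell_j+\mu(t_j)\varepsilon),\\
S_{x_j}&=\psi(t_j)-p_{j-1}+O(\mu(t_j)\varepsilon)
=O(\ell_{j-1}+\mu(t_j)\varepsilon),\\
S_{v_j}&=O(\mu(t_j)\varepsilon).
\end{align*}
The remaining derivatives are $S_{p_0}=O(\ell_0)$,
$S_{x_{N+1}}=\psi(b)-p_N=O(\ell_N)$ and
$S_{\lambda_l}=c_l-z_l=O(\varepsilon)$. Adding these bounds and using
$\sum_j\mu(t_j)\le b-a$, we get $|\nabla S|=O(\varepsilon)$. In the same
way,
\[
S-z_i=\sum_jp_j\cdot S_{p_j}+(c_i-z_i)+\sum_{l\in I}\lambda_lS_{\lambda_l}
=O(\varepsilon).
\]
The result follows from Lemma~\ref{lem:crit} with $D=d+1$, $A=R\sqrt M$,
and $\gamma$ a fixed multiple of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(ii) and Theorem~\ref{thm:abn}\,(i)]
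Let $1\le k\le n$. A $k$-dimensional space of vectors $\psi(b)$ projects
isomorphically onto some set of $k$ coordinates. Let $I$ be the complement
of that set. The space then contains, for each $i\notin I$, a vector with
$\psi_i(b)=1$ and $\psi_l(b)=0$ for $l\notin I\cup\{i\}$. So $\cA_k$ is
covered by the countably many bounded sets
\[
Y=\bigcap_{i\notin I}\cA(R,i,I),\qquad R\in\N,\quad\#I=n-k .
\]
Let $Y_\varepsilon$ be the open $\varepsilon$-neighborhood of $Y$ in the
maximum norm. When the coordinates in $I$ are fixed,
Proposition~\ref{prop:slice} confines each of the other $k$ coordinates of
a point of $Y_\varepsilon$ to a set of measure at most
$C\Lambda(\varepsilon)\varepsilon$. By Fubini's theorem
$|Y_\varepsilon|\le C(\Lambda(\varepsilon)\varepsilon)^k$. Consequently an
$\varepsilon$-separated subset of $Y$ has at most
\begin{equation}
\label{eq:count}
\varepsilon^{-n}|Y_\varepsilon|\le C\Lambda(\varepsilon)^k\varepsilon^{-(n-k)}
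\end{equation}
points. By Lemma~\ref{lem:rate}, the upper box dimension of $Y$ is at most
$n-k$ if $\T$ is thin, and its lower box dimension is at most $n-k$ if $\T$
is weakly thin.

Write $\dim$ for $\dim_P$ in the first case and for $\dim_H$ in the second.
We have shown that $\dim\cA_k\le n-k$ for $1\le k\le n$. This is trivial
for $k=0$, and $\cA_{n+1}$ is empty. Proposition~\ref{prop:rank} now gives
$\dim\cR=\nu$ and $\dim\cE\le\nu-1$.
\end{proof}


\subsection{Time scales that are not thin}
\label{sub:sharp}

The counterexamples are built from the polynomial
\[
f(v)=3v^2-2v^3+16v^2(1-v)^2,
\]
which satisfies $f(v)=v$ and $f'(v)=0$ for $v\in\{0,1\}$. Its cubic part is
the one used in examples of Kupka's type. The quartic term turns critical
points into global minimizers, as the next lemma shows.

\begin{lem}
\label{lem:seq}
Let $0<\theta\le10^{-4}$, $\cK\subset\N$ and $v^*\in\{0,1\}^\cK$. If
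$v\in\R^\cK$ differs from $v^*$ and
$\sum_{k\in\cK}\theta^{3k}f(v_k)=\sum_{k\in\cK}\theta^{3k}v_k^*$, then
$\sum_{k\in\cK}\theta^kv_k<\sum_{k\in\cK}\theta^kv_k^*$.
\end{lem}

\begin{proof}
Put $\bar v_k=0$ if $v_k\le1/2$ and $\bar v_k=1$ otherwise. Let $d_k$ and
$e_k$ be the distances from $v_k$ to $\bar v_k$ and to $1-\bar v_k$. Then
$e_k\ge\max\{1/2,d_k\}$ and
\[
|3v_k^2-2v_k^3-\bar v_k|=d_k^2(1+2e_k)\le8d_k^2e_k^2 .
\]
Hence $f(v_k)\ge\bar v_k+8d_k^2e_k^2\ge\bar v_k+2\max\{d_k^2,d_k^4\}$, and
\[
2\sum_k\theta^{3k}\max\{d_k^2,d_k^4\}\le\sum_k\theta^{3k}(v_k^*-\bar v_k).
\]
If $\bar v=v^*$, this forces $v=v^*$. So there is a first index $l$ with
$\bar v_l\ne v_l^*$. The right side is nonnegative, so $v_l^*=1$ and
$\bar v_l=0$. It is also at most $2\theta^{3l}$. Therefore
\[
\theta^{k-l}d_k\le\theta^{(l-k)/2}\quad(k<l),\qquad
\theta^{k-l}d_k\le\theta^{(k-l)/4}\quad(k>l).
\]
In particular $\sum_k\theta^kv_k$ converges absolutely. The difference
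$v_k-v_k^*$ is at most $d_k$ for $k<l$, at most $-1/2$ for $k=l$, and at
most $1+d_k$ for $k>l$. Thus
\[
\sum_k\theta^{k-l}(v_k-v_k^*)\le-\frac12+\sum_{i\ge1}
\bigl(\theta^{i/2}+\theta^i+\theta^{i/4}\bigr)\le-\frac12+\frac13<0 .
\qedhere
\]
\end{proof}

We now show that a time scale which is not thin has room for such sequences
of digits. Given $\beta\in C_{rd}$ and a scalar control $u\in C_{rd}$, we
write $x(t)=\int_a^t\beta u\,\Delta s$.

\begin{lem}
\label{lem:dig}
Suppose that $\T$ is not $\Cl$-thin. Then there are a set $\cK\subset\N$ of
positive upper density with $1\in\cK$, a number $\theta=2^{-p}\le10^{-4}$
with $p\in\N$, a function $\beta\in C_{rd}$ and, for $k\in\cK$, smooth
functions $\chi_k(x,u)$ and nonnegative functions $\pi_k\in C_{rd}$ with
$\int_a^b\pi_k\Delta t=1$, such that the following hold.
\begin{enumerate}
\item[(a)] For every polynomial $P$ of degree at most $4$ and every
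$\vartheta\in(0,\theta]$, the series
\[
F_{P,\vartheta}(t,x,u)=\sum_{k\in\cK}\vartheta^k\pi_k(t)P(\chi_k(x,u))
\]
and its first derivatives in $(x,u)$ converge absolutely and uniformly on
bounded sets, and $F_{P,\vartheta}\in\Cl$.
\item[(b)] For all $v\in\{0,1\}^\cK$ and $x_b\in\R$ there is a control with
$x(b)=x_b$ such that $\chi_k(x(t),u(t))=v_k$ whenever $\pi_k(t)>0$.
\item[(c)] For every control $u$, the function $\chi_k(x(t),u(t))$ takes a
single value $v_k(u)$ on $\{\pi_k>0\}$. There is $\omega\in C_{rd}$ such
that replacing $u$ by $u+s\omega$ adds $s$ to $v_1(u)$ and changes neither
$x(b)$ nor any other $v_k(u)$.
\end{enumerate}
If $\T$ is not weakly $\Cl$-thin, there is also a choice with $\cK=\N$ that
satisfies \textup{(a)} and \textup{(b)}.
\end{lem}

\begin{proof}
Note that the convergence required in (a) implies (H) for the sum.

\emph{Step 1: the case $|\T|>0$.} Choose $a=s_1<s_2<\cdots$ so that the
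intervals $I_i=(s_i,s_{i+1})$ satisfy $|\T\cap I_i|=2^{-i-1}|\T|$. The same
equality then holds for $I_0=(\lim s_i,b)$. The delta integral of
$\operatorname{dist}(t,\R\setminus I_i)$ is at least $|\T\cap I_i|^2/8$. Let
$\alpha_i$ be this function divided by its integral, and let
$\tilde\alpha_i=\alpha_i/\int_a^b\alpha_i^2\Delta t$. Since
$\int_a^b\alpha_i^2\Delta t\ge1/(b-a)$, both $\alpha_i$ and
$\tilde\alpha_i$ are bounded by $C4^i$. With $\delta=1/100$ and $\cK=\N$,
put
\[
\beta=\alpha_0+\sum_{k\ge1}\delta^k\alpha_{2k-1},\qquad
\pi_k=\alpha_{2k},\qquad\chi_k=\delta^{-2k}x .
\]
If $16\theta\delta^{-8}<1$, then (a) holds, with a sum in $\Pol$. For (b)
put $v_0=0$ and take the uniformly convergent series
\[
u=x_b\tilde\alpha_0+\sum_{k\ge1}\delta^{-k}
\bigl(\delta^{2k}v_k-\delta^{2k-2}v_{k-1}\bigr)\tilde\alpha_{2k-1}.
\]
It gives $x=\delta^{2k}v_k$ on $\T\cap I_{2k}$ and $x(b)=x_b$. For any
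control, $x$ is constant on $\T\cap I_{2k}$, because $\beta$ vanishes there.
So (c) holds, $\omega$ being the control just defined for
$v=(1,0,0,\dots)$ and $x_b=0$. This proves both assertions of the lemma when
$|\T|>0$.

\emph{Step 2: the scheme for $|\T|=0$.} There are now infinitely many
right-scattered points. We shall choose disjoint nonempty finite sets
$B_0,B_1,\dots$ of them, called cells, and write
$\mu(B_j)=\sum_{t\in B_j}\mu(t)$. Put $\beta=\mathbf 1_{B_0}/\mu(B_0)$.
Each $k\in\cK$ will be assigned to a cell $B_j$ with $j\ge1$. We then put
$\pi_k=\mathbf 1_{B_j}/\mu(B_j)$ and let $\chi_k$ depend on $u$ only. We
shall arrange that
\begin{itemize}
\item the only index assigned to $B_1$ is $1$, and $\chi_1$ is linear and
nonzero;
\item for any digits $v_k$ there are numbers $u_j\to0$ such that
$\chi_k(u_j)=v_k$ for all $k$ assigned to $B_j$.
\end{itemize}
The control equal to $x_b$ on $B_0$, to $u_j$ on $B_j$ and to $0$ elsewhere
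is a uniform limit of rd-continuous functions, and it gives (b). If all
cells are single points, then (c) holds too, with $\omega$ a multiple of
$\mathbf 1_{B_1}$.

\emph{Step 3: choice of the cells for $\Pol$ and $\An$.} There is $K_0$ such
that $\mu_N\ge e^{-K_0h(N)}$ for infinitely many $N$. Otherwise, for every
$K\ge1$ and all large $N$ we would have
$r_N\le\sum_{j>N}e^{-Kh(j)}\le e^{-Kh(N)}$, and $\T$ would be thin. Take
$B_j=\{\tau_{j+1}\}$. For a large $K\ge4K_0$, the set
\begin{equation}
\label{eq:J}
\cJ=\{j\ge1:\mu(B_j)\ge e^{-Kh(j)}\}
\end{equation}
contains $1$ and, for infinitely many $N$, all $j$ with $N/2\le j<N$.

For the last assertion of the lemma we choose other cells. If $\T$ is not
weakly thin, there is $K_0$ with $r_N\ge e^{-K_0h(N)}$ for all $N\ge1$.
Define progressions $A_i=\{n_i+4^il:l\ge0\}$, $i\ge1$, where $n_i$ is the
least positive integer outside $A_1\cup\dots\cup A_{i-1}$. They are
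disjoint, since the $n_i$ increase and each step divides the later ones.
Counting the integers below $n_i$ gives $n_i-1\le i-1+(n_i-1)/3$, so
$n_i\le2i$. As $(\mu_l)$ is nonincreasing,
\[
\sum_{l\in A_i}\mu_l\ge4^{-i}r_{n_i-1}\ge4^{-i}r_{2i}.
\]
Let $B_j$ be a finite subset of $\{\tau_l:l\in A_{j+1}\}$ that carries at
least half of its total graininess. Since $h(2j+2)\le16h(j)$, the set
\eqref{eq:J} is now all of $\N$ when $K$ is large.

\emph{Step 4: the digits for $\Pol$ and $\An$.} Divide $\N$ into consecutive
blocks $D_1,D_2,\dots$ with $\#D_j=g(j)$. Put $\cK=\bigcup_{j\in\cJ}D_j$,
and assign $D_j$ to $B_j$ for $j\in\cJ$. For the first choice of cells $\cK$
has upper density at least $1/2$, because $g$ is nondecreasing. For the
second choice $\cK=\N$.

If $k$ is the $l$th element of $D_j$, let $\chi_k$ be the polynomial of
degree less than $2^{g(j)}$ whose value at the node $i/(j2^{g(j)})$ is the
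$l$th binary digit of $i$, for $0\le i<2^{g(j)}$. The nodes lie in
$[0,1/j]$ and $\chi_1(u)=2u$, so the requirements of Step~2 are met. For
complex $u$ with $|u|\le R$, Lagrange's formula gives
\[
|\chi_k(u)|\le2^{g(j)}\bigl(2(R+1)j^2\bigr)^{2^{g(j)}}\le C_R\,e^{5h(j)} .
\]
Moreover $k\ge h(j)/6$, since $g(i)\ge g(j)/2$ for $j/2\le i<j$. So the
$k$th term of the series in (a) is at most
$C_{R,P}\,(\vartheta e^{6(K+20)})^k$ on this disc. Choose $\theta$ with
$\theta e^{6(K+20)}<1$. The series then converges absolutely and uniformly
for $t\in\T$ and $u$ in any complex disc. This proves (a) for $\An$. In the
case $\Pol$ the $\chi_k$ are linear, so the sum has degree at most $4$.

\emph{Step 5: the class $\Sm$.} Take $B_j=\{\tau_{j+1}\}$, $\cK=\N$ and
$\chi_1(u)=u$. Divide $B_2,B_3,\dots$ into consecutive groups, the $\ell$th
of which has $\ell$ cells. Choose $2=k_1<k_2<\cdots$ so that
$\ell^\ell/\mu(B_j)\le2^{k_\ell}$ for all cells of each group $\ell\ge2$.
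Let $\chi$ be a smooth function of period $4$, equal to $0$ on $[0,1/3]$ and
to $1$ on $[1,4/3]$. For $k_\ell\le k<k_{\ell+1}$ write $k=k_\ell+i\ell+l$
with $0\le l<\ell$. Assign $k$ to the $(l+1)$th cell of group $\ell$, and
put
\[
\chi_k(u)=\chi(4^i\ell u).
\]
The digits of a cell are produced by $u_j=\ell^{-1}\sum4^{-i}v_k$, where the
sum runs over the indices assigned to it. Since $|u_j|\le4/(3\ell)$, the
requirements of Step~2 are met. Fix $s\ge0$. For $\ell\ge\max\{s,2\}$, the
$s$th derivative of the $k$th term in (a) is bounded by
\[
C_{s,P}\,\vartheta^k\,\frac{(4^i\ell)^\ell}{\mu(B_j)}
\le C_{s,P}\,(8\vartheta)^k .
\]
Only finitely many terms are left out, so (a) holds with $\theta=2^{-14}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(iii)]
Take the objects of Lemma~\ref{lem:dig}, the state $y=(z,x)$ with $y(a)=0$,
and
\[
z^\Delta=F_{f,\theta^3}(t,x,u),\qquad x^\Delta=\beta(t)u,\qquad
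L=-F_{\mathrm{id},\theta}(t,x,u).
\]
By (a) and (c), every control generates a process with
\[
z(b)=\sum_{k\in\cK}\theta^{3k}f(v_k(u)),\qquad
J=-\sum_{k\in\cK}\theta^kv_k(u).
\]
Let $Z$ be the compact set of the points
$y_b=\bigl(\sum_{k\in\cK}\theta^{3k}v_k^*,\,x_b\bigr)$ with
$v^*\in\{0,1\}^\cK$ and $0\le x_b\le1$. By (b), such a point is reached by a
control with $v_k(u)=v_k^*$ for all $k$. By Lemma~\ref{lem:seq}, the global
minimizers are exactly the controls that reach $y_b$ and have these digits.
At any of them, the variation $\omega$ of (c) gives
\[
E'(u)\omega=(\theta^3f'(v_1^*),0)=0,\qquad J'(u)\omega=-\theta .
\]
So \eqref{eq:lag} forces $\psi_0=0$.

Let $\bar d>0$ be the upper density of $\cK$. A nonempty relatively open
subset of $Z$ contains, for some $c>0$ and all large $N$, at least
$c\,2^{\#(\cK\cap[1,N])}\theta^{-3N}$ points at mutual distances at least
$\theta^{3N}/2$. Hence
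\[
\dim_PZ\ge1+\frac{\bar d\,\log2}{3\log(1/\theta)}>1\ge\dim_P\cR-1 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abn}\,(ii)]
Use Lemma~\ref{lem:dig} with $\cK=\N$ and $\theta=2^{-p}$. Take $m=p$, the
state $y=(z,x_1,\dots,x_p)$ with $y(a)=0$, and
\[
z^\Delta=\sum_{l=1}^p2^{l-1}F_{f,\theta}(t,x_l,u_l),\qquad
x_l^\Delta=\beta(t)u_l .
\]
Choose each $u_l$ by (b), with digits $v_{k,l}$. Since $f'(0)=f'(1)=0$, all
first derivatives of the right side of the equation for $z$ vanish along
the process. Hence $\psi_0=0$, $\psi\equiv(1,0,\dots,0)$ satisfies
\eqref{eq:MP}. The values $x_l(b)$ are arbitrary, and
\[
z(b)=\sum_{k\ge1}2^{-pk}\sum_{l=1}^p2^{l-1}v_{k,l}
\]
is an arbitrary expansion in base $2^p$. Therefore
$\cA_1\supset[0,1]\times\R^p$.
\end{proof}


\subsection{The higher-order isoperimetric problem}
\label{sub:iso}

Proposition~\ref{prop:slice} holds for \emph{every} choice of the numbers
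$z_l$. This allows us to vary one constraint and keep the others fixed. As
in \cite[\S3.3]{FT}, we write a variational problem of order $s$ as a
Lagrange problem with state $y=(y^0,\dots,y^{s-1})$ and dynamics
\begin{equation}
\label{eq:chain}
(y^i)^\Delta=y^{i+1}\quad(0\le i\le s-2),\qquad(y^{s-1})^\Delta=u .
\end{equation}
We prescribe $y(a)$ and $y(b)$, and add the constraint
$\int_a^bG(t,y,u)\Delta t=\gamma$ with a scalar function $G$.

\begin{cor}
\label{cor:iso}
Let $\T$ be $\Cl$-thin with at least $s+1$ points, and let $G\in\Cl$. For
every choice of $y(a)$ and $y(b)$ there is a set of levels $\gamma$, of
packing dimension at most zero, outside which the following holds. For every
$L$ satisfying \textup{(H)} and every weak local minimizer, there is
$\lambda\in\R$ such that \eqref{eq:MP} holds with $\psi_0=1$ for the
dynamics \eqref{eq:chain} and the Lagrangian $L+\lambda G$.
\end{cor}

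\begin{proof}
Add a state $z$ with $z^\Delta=G$, $z(a)=0$ and $z(b)=\gamma$. Its multiplier
is a constant $\lambda$. By Theorem~\ref{thm:FT}, it suffices to bound the
set of levels for which an abnormal extremal exists.

Suppose that $\psi_0=\lambda=0$. The other multipliers then satisfy
$(\psi^{s-1})^\sigma=0$ and $(\psi^i)^\Delta=-(\psi^{i-1})^\sigma$ for
$i\ge1$. If $F$ is continuous and $F^\sigma=0$ on $[t,b)\cap\T$, then $F=0$
on $(t,b]\cap\T$. Choosing points $a=t_0<\dots<t_s=b$ of $\T$, we find by
induction that $\psi^{s-i}=0$ on $[t_i,b]\cap\T$ for $1\le i\le s$. So
$\psi(b)=0$, and all multipliers vanish.

Every abnormal extremal can therefore be normalized by $\lambda=1$. Apply
Proposition~\ref{prop:slice}, with $i$ the index of $z$, with $I$ the set of
all other indices, and with the prescribed values of $y(b)$ as the $z_l$.
The levels of the abnormal extremals bounded by $R$ form a set whose
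$\varepsilon$-neighborhood has measure at most
$C\Lambda(\varepsilon)\varepsilon$. By Lemma~\ref{lem:rate} its upper box
dimension is at most zero. It remains to take the union over $R\in\N$.
\end{proof}


\section{An example}
\label{sec:ex}

Consider $\T=\{0\}\cup\{q^k:k\ge0\}$ with $0<q<1$. Here $r_N=q^N$, so $\T$
is not weakly $\Pol$-thin. Estimate \eqref{eq:count} is still available,
since its proof used only $|\T|=0$ and $\varphi\in\Sm$. If $\varphi\in\Pol$
has degree at most $d$, with $d\ge1$, then
$N(\varepsilon)\le1+\log(1/\varepsilon)/\log(1/q)$ gives
\[
\dim_P\cA_1\le n-1+\frac{(2n+m)\log(2d+2)}{\log(1/q)} .
\]
So, for $q<(2d+2)^{-(2n+m)}$ and almost every $y_b$, problem \eqref{eq:P}
has no abnormal extremal.

The excess over $n-1$ cannot be removed, however small $q$ is. Choose an
integer $p\ge2$ with $\theta=q^p\le10^{-4}$, and consider the scalar problem
\[
-\int_0^1t^{p-2}u(t)\,\Delta t\longrightarrow\min,\qquad
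y^\Delta=t^{3p-1}f(u/t),\quad y(0)=0,\quad y(1)=y_b .
\]
Its data are polynomials in $(t,u)$. With $v_k=q^{-k}u(q^k)$ and
$c=(1-q)/q$, we have
\[
y(1)=c\sum_{k\ge1}\theta^{3k}f(v_k),\qquad J=-c\sum_{k\ge1}\theta^kv_k .
\]
Each $v^*\in\{0,1\}^\N$ defines a continuous control with $u(0)=0$. By
Lemma~\ref{lem:seq} it is a global minimizer for
$y_b=c\sum_k\theta^{3k}v_k^*$. At the points $t=q^k$, $k\ge1$, the condition
$H_u=0$ reads $\psi_0t^{p-2}=0$. Thus $\cE$ contains a Cantor set of
dimension $\log2/(3p\log(1/q))$. On the other hand, every process with
$f'(v_1)\ne0$ is regular, so $\cE$ is meagre by Corollary~\ref{cor:an}.


\section{Conclusion}

We have estimated how often the abnormal alternative in the weak maximum
principle is needed. In the sense of category it is exceptional on every
compact time scale, as soon as the regular processes are dense. The
codimension one bound, by contrast, depends on the time scale, and we have
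found its exact range of validity for polynomial, analytic and smooth
dynamics. Our counterexamples depend on $t$, so the conditions need not be
necessary for autonomous problems. We have not considered control or state
constraints, nor decided on which time scales $\cE$ itself is always a null
set.


\end{document}
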